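# HORIZON-FREE EXPLORATION FOR ASYNCHRONOUS Q-LEARNING WITH A COMMON STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which exploration policies let asynchronous Q-learning select the optimal actions within a budget that does not grow with the horizon $1/(1-\gamma)$. We study the unmodified recursion, started from zero with one step size for all entries, on finite communicating Markov decision processes. Rewards lie in $[0,1]$, and the optimal policy is assumed to have action gap $\Delta$ and a single recurrent class. Under polynomial step sizes, consider any history-dependent rule that ignores the rewards and $\gamma$ and keeps action probabilities bounded below. We prove that it is horizon-free if and only if its visit frequencies converge to the analytic center of the polytope of stationary allocations. For every fully supported stationary policy, we find the exact budget at which the probability of correct selection jumps to one as $\gamma\to1$. Finally, the center can be learned. With a suitable constant step size, $\tilde O(\Delta^{-3})$ samples suffice for every discount factor, up to a polynomial in the problem size and two hitting times.

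## 1 INTRODUCTION

When data are expensive, the performance of reinforcement learning depends on how the data are collected. In asynchronous Q-learning with a common step size, the exploration policy has two effects. It determines how much information each state-action pair receives, and it determines how fast each entry of the Q-table moves.

Shi, Dong, and Peng (2025) proposed choosing this policy to maximize the probability of correct selection (PCS), on the grounds that ranking actions should take fewer samples than estimating their values. They derived a signal-to-noise index from a central limit theorem. Because this index alone performed poorly at finite budgets, they added a heuristic penalty on the ratio of the largest to the smallest visit frequency. Their work raises two questions. How much cheaper than estimation can selection be? And which kind of balance should exploration achieve?

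We answer these questions for long horizons. Throughout, the Markov decision process (MDP) is finite and communicating, rewards lie in $[0,1]$, and the table starts from zero. The selection results assume a unique optimal policy with a single recurrent class.

We first identify what Q-learning computes before its values converge. After a burn-in that does not depend on $\gamma$, all entries move at nearly the same speed $\theta$. An entry visited with frequency $\lambda(s,a)$ must then trail its target by $\theta/\lambda(s,a)$. The table therefore nearly solves the Bellman equation for the penalized reward $R-\theta/\lambda$ (Theorem 1). For stationary exploration and polynomial step sizes, following the decay of $\theta$ gives a sharp threshold for PCS as $\gamma\to1$ (Theorem 2).

Equal frequencies would make the penalty harmless, but a single trajectory usually cannot produce them. However, exactly one feasible allocation makes $1/\lambda$ a constant plus a potential-based shaping term in the sense of Ng et al. (1999). It is the *analytic center*, the feasible allocation that maximizes $\sum_{s,a}\log\lambda(s,a)$. This leads to our main results.

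- Under polynomial step sizes, consider any exploration rule that ignores the rewards and $\gamma$ and keeps action probabilities bounded below. It selects correctly after a time independent of $\gamma$ if and only if its frequencies converge to the center (Theorem 3).
- With the same step sizes, every other stationary policy fails on some reward until the budget is polynomial in the horizon. For step sizes of order $1/t$, the required budget is exponential (Corollary 1).
- With an unknown model and a suitable constant step size, an explicit exploration policy selects correctly with $\tilde O(\Delta^{-3})$ samples, for all $\gamma$ at once. The hidden factor is polynomial in the number of pairs, the diameter, and a hitting time of the optimal policy (Theorem 4).

The sharp bounds known to us for the unmodified asynchronous recursion control the value error and have order $(1-\gamma)^{-4}$ (Li, Cai, et al. 2024; Peng 2026). Earlier ways of removing the horizon change the recursion. They subtract an offset (Devraj and Meyn 2020; Naik et al. 2024) or give each pair its own step size (Chen and Nanda 2025; Chen et al. 2026). Work on optimal allocation along a trajectory concerns model-based selection at a fixed discount factor (Al Marjani et al. 2021; Zhu et al. 2023; Hu et al. 2026).

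The closest result is due to Chen and Nanda (2025). For $\gamma=1$ and under a span contraction assumption, they identify the equation solved with a common step size, and show that it generally gives the wrong values unless the frequencies are uniform. Their equation is the undiscounted case of ours. We need no contraction assumption, and we show that one allocation always confines the error to a function of the state, which does not affect selection.

Several ingredients are borrowed. The undiscounted mean recursion is the semi-Markov value iteration of Schweitzer (1971). Krasnosel'skii-Mann bounds were applied to average-reward Q-learning by Bravo and Cominetti (2024). The logarithmic objective comes from experimental design (Kiefer and Wolfowitz 1960) and was used for coverage in episodic MDPs by Li, Yan, et al. (2024).

Section 2 analyzes Q-learning under a given allocation. Section 3 characterizes and constructs horizon-free exploration policies. Section 4 works out two examples, and Section 5 concludes.

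## 2 ASYNCHRONOUS Q-LEARNING

Consider an MDP $(\mathscr S,\mathscr A,R,P,\gamma)$ with $S\ge2$ states, $A\ge2$ actions, and $N=SA$ pairs $x=(s,a)$. At step $t\ge0$ the agent visits $x_t=(s_t,a_t)$, receives a reward $r_t\in[0,1]$ with conditional mean $R(x_t)$, and moves to $s_{t+1}\sim P_{x_t}$.

We regard functions of states also as functions of pairs. Write
$$(Pv)(x)=\sum_{s'}P_x(s')v(s'),\qquad \nabla v=Pv-v,\qquad V_Q(s)=\max_aQ(s,a).$$
The norm $\|\cdot\|$ is the maximum norm, $\mathrm{sp}(v)=\max v-\min v$, and products and quotients of vectors are entrywise. For a deterministic policy $\sigma$, let $(P^\sigma Q)(x)=\sum_{s'}P_x(s')Q(s',\sigma(s'))$. We call $\sigma$ *unichain* if some state is reached from every state under $\sigma$.

Q-learning starts from $Q_0=0$ and follows
$$Q_{t+1}=Q_t+\alpha_tf_t(Q_t),\qquad f_t(Q)(x)=\mathbf 1\{x_t=x\}\big(r_t+\gamma V_Q(s_{t+1})-Q(x)\big).\tag{1}$$
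The step sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing. *Polynomial step sizes* are $\alpha_t=k^\rho/(t+k)^\rho$ with fixed $k>0$ and $1/2<\rho\le1$. Define the clock $u_t=\sum_{i<t}\alpha_i$, and call $u_j-u_i$ the *length* of the interval $[i,j)$. By induction, $0\le Q_t\le\min\{u_t,1/(1-\gamma)\}$.

**Assumption 1** The MDP is communicating with diameter at most $D$. That is, from any state, any other state can be reached by some policy in expected time at most $D$.

The feasible allocations form the polytope
$$\Omega=\Big\{d\ge0:\ \sum_xd(x)=1,\ \ \langle d,\nabla v\rangle=0\text{ for all }v\in\mathbb R^S\Big\}.$$
Its positive points $\lambda$ are the stationary distributions of the fully supported stationary policies $\pi(a|s)\propto\lambda(s,a)$. Under Assumption 1, for every $c\in\mathbb R^N$ the average-reward optimality equation
$$q=c-\max_{d\in\Omega}\langle d,c\rangle+PV_q\tag{2}$$
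has a solution (Puterman 1994, Chapters 8 and 9). The maximum is attained by the stationary distribution of any recurrent class of a policy that is greedy for $q$.

Given a positive $\lambda\in\Omega$, put $\Lambda=\mathrm{diag}(\lambda)$ and define the mean field $\bar f(Q)=\Lambda(R+\gamma PV_Q-Q)$. The letter $C$ denotes constants, which may change from line to line, bounded by a universal polynomial in $D$ and $1/\lambda_{\min}$. Note that $N\le1/\lambda_{\min}$. These constants never depend on $\gamma$ or on the budget.

**Lemma 1** Under Assumption 1:

(i) $\mathrm{sp}(v)\le D\max_x\nabla v(x)$ for all $v\in\mathbb R^S$.

(ii) $\mathrm{sp}(Q)\le(D+2)\|PV_Q-Q\|$ for all $Q\in\mathbb R^N$.

(iii) Let a stationary policy have state kernel $P_\pi$ and allocation $\lambda>0$. For $\phi:\mathscr S\to[0,1]$, the solutions of $h-P_\pi h=\phi-\langle\lambda,\phi\rangle$ satisfy $\mathrm{sp}(h)\le2D^2/\lambda_{\min}$.

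*Proof.* For (i), travel from a minimizer of $v$ to a maximizer and apply optional stopping. For (ii), apply (i) to $V_Q$, using $\nabla V_Q\le PV_Q-Q$. For (iii), stationarity, Jensen's inequality, and (i) give
$$\mathrm{sp}(h)\ge-\langle\lambda,h\nabla h\rangle=\frac12\sum_{x,s'}\lambda(x)P_x(s')\big(h(s')-h(s)\big)^2\ge\frac{\lambda_{\min}\,\mathrm{sp}(h)^2}{2D^2}.\qquad\square$$

We isolate the randomness in an event that does not involve $\gamma$. For $0<\eta\le1/2$, call a time interval *$(\lambda,\eta)$-regular* if $\alpha_t\le\eta$ on it and, for every subinterval $I$ of length at most one and all $x,s'$,
$$\Big|\sum_{t\in I}\alpha_t\big(\mathbf 1\{x_t=x,s_{t+1}=s'\}-\lambda(x)P_x(s')\big)\Big|\le\eta,\qquad\Big|\sum_{t\in I}\alpha_t\big(\mathbf 1\{x_t=x\}r_t-\lambda(x)R(x)\big)\Big|\le\eta.$$

**Lemma 2** Under Assumption 1, suppose a stationary policy with allocation $\lambda>0$ is followed from time $t_0$. Then $[t_0,T)$ fails to be $(\lambda,\eta)$-regular with probability at most $C\sum_{t_0\le t<T}\exp(-\eta^2/(C\alpha_t))$.

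*Proof.* Let $X_t\in[0,1]$ be one of the observations in the definition of regularity, and let $\phi(s)=\mathbb E[X_t\mid s_t=s]$. With $h$ from Lemma 1(iii),
$$X_t-\langle\lambda,\phi\rangle=\big[X_t-\phi(s_t)+h(s_{t+1})-P_\pi h(s_t)\big]+h(s_t)-h(s_{t+1}).$$
Consider the intervals of length at most one that start at time $i$. The last two terms contribute at most $C\alpha_i$ to the weighted sum. We may assume this is at most $\eta/2$, since otherwise the claimed bound exceeds one for a suitable constant. The bracket is a martingale difference bounded by $C$, and $\sum\alpha_t^2\le\alpha_i$. The maximal Azuma inequality and a union bound over $i,x,s'$ finish the proof. $\square$

**Lemma 3** Let $[i,j)$ be $(\lambda,\eta)$-regular with length $L\ge1$, and let $B\ge1$. Suppose $Y_i,\dots,Y_j$ satisfy $\mathrm{sp}(Y_t)+(1-\gamma)\|Y_t\|\le B$ and $\|Y_{t+1}-Y_t\|\le B\alpha_t$.

(i) On every subinterval $I$ of length at most one, $\|\sum_{t\in I}\alpha_t(f_t-\bar f)(Y_t)\|\le4SB\eta$.

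(ii) If $Y_i=Q_i$ and $Y_{t+1}=Y_t+\alpha_t(\bar f(Y_t)+e_t)$, then $\|Q_j-Y_j\|\le L(\max_t\|e_t\|+36SB\eta)$.

*Proof.* Each weight $\gamma V_{Y_t}(s')-Y_t(x)$ is bounded by $B$ and has total variation at most $2B$ on $I$. Summation by parts gives (i).

For (ii), split $[i,j)$ into at most $3L$ pieces of length at most one. On one piece, let $M_t$ be the partial sum in (i) before time $t$, and let $Z_t=Y_t+M_t$. Then $Z_{t+1}=Z_t+\alpha_t(f_t(Y_t)+e_t)$. The map $Q\mapsto Q+\alpha_tf_t(Q)$ is nonexpansive and $f_t$ is 2-Lipschitz, so
$$\|Q_{t+1}-Z_{t+1}\|\le\|Q_t-Z_t\|+\alpha_t(2\|M_t\|+\|e_t\|).$$
Each piece therefore adds at most $12SB\eta+\sum\alpha_t\|e_t\|$ to $\|Q-Y\|$. $\square$

### 2.1 A penalized Bellman equation

Define
$$J(\theta)=\max_{d\in\Omega}\langle d,R-\theta/\lambda\rangle.$$
This function is piecewise linear with slopes at most $-1$, and $J(0)\in[0,1]$. Its inverse $\Theta$ is decreasing and 1-Lipschitz.

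We use the following consequence of Theorem 1 of Cominetti et al. (2014). Let $F$ be nonexpansive in some norm, with a fixed point $q$. If $Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tF(Z_t)$ and $\alpha_t\le1/2$, then
$$\|F(Z_j)-Z_j\|\le2\|Z_i-q\|/\sqrt{u_j-u_i}.\tag{3}$$

**Theorem 1** Under Assumption 1, let $\lambda\in\Omega$ be positive and let $\varepsilon\in(0,1)$. There is $K\ge1/\varepsilon$, depending only on $D$, $\lambda_{\min}$ and $\varepsilon$, with the following property. If $[t_0,T)$ is $(\lambda,1/K)$-regular and $u_T-u_{t_0}\ge K\log(2+u_T)$, then for every $\gamma\in(0,1)$ there is $\theta\in[-1,1]$ such that
$$\|R-\theta/\lambda+\gamma PV_{Q_T}-Q_T\|\le\varepsilon,\qquad(1-\gamma)|\theta|\le\varepsilon,\qquad\mathrm{sp}(Q_T)\le C.\tag{4}$$

*Proof.* The third claim follows from the first by Lemma 1(ii). Let $L$ be sufficiently large in terms of $D$, $\lambda_{\min}$ and $\varepsilon$, and put $K=L^9$ and $\eta=1/K$. The constants $C$ below do not depend on $L$.

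*Case 1: $1-\gamma>L^{-3}$.* Choose a final interval $[i,T)$ with length in $[L^5,2L^5]$. Set $Y_i=Q_i$ and $Y_{t+1}=Y_t+\alpha_t\bar f(Y_t)$. These iterates stay in $[0,L^3]$. Each step contracts their distance to the optimal table $Q^*$ by the factor $1-\alpha_t\lambda_{\min}(1-\gamma)$. Lemma 3 gives
$$\|Q_T-Q^*\|\le L^3e^{-\lambda_{\min}L^2}+CL^8\eta\le\varepsilon/2.$$
Thus (4) holds with $\theta=0$.

*Case 2: $1-\gamma\le L^{-3}$.* Consider a window $[i,j)\subset[t_0,T)$ with length in $[L,2L]$. Put
$$b=\mathrm{sp}(Q_i),\qquad m=\min Q_i,\qquad\ell=(1-\gamma)m\in[0,1],\qquad\theta=\Theta(\ell)\in[-1,1].$$
By (2), there is $q$ with $q=R-\theta/\lambda-\ell+PV_q$ and $\min q=m$. Lemma 1(ii) gives $\mathrm{sp}(q)\le C$. The map
$$F(Z)=Z+\Lambda(R-\ell+PV_Z-Z)-\theta\mathbf 1$$
is nonexpansive and fixes $q$. Run the iteration in (3) from $Z_i=Q_i$. Then $\|Z_t-q\|\le b+C$ throughout, and $\|F(Z_j)-Z_j\|\le C(b+1)/\sqrt L$.

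Set $Y_t=Z_t+\theta(u_t-u_i)\mathbf 1$. A direct calculation gives
$$F(Z_t)-Z_t+\theta\mathbf 1=\bar f(Y_t)+e_t,\qquad e_t=(1-\gamma)\Lambda(PV_{Y_t}-m).$$
Here $\|e_t\|\le L^{-3}(b+C+2L)$. Lemma 3 applies with $B=C(b+1)$ and yields $\|Q_j-Y_j\|\le C(b+1)/L$. Since $\bar f$ is 2-Lipschitz, $\|\bar f(Q_j)-\theta\mathbf 1\|\le C(b+1)/\sqrt L$. Dividing by $\lambda$,
$$\|R-\theta/\lambda+\gamma PV_{Q_j}-Q_j\|\le C(b+1)/\sqrt L.\tag{5}$$

For large $L$, (5) and Lemma 1(ii) imply $\mathrm{sp}(Q_j)\le C+b/2$. Counting back from $T$, the interval $[t_0,T)$ contains at least $2+\log_2(1+u_T)$ consecutive windows. The span is at most $u_T$ at the start of the first, so it is at most $C$ at the start of the last. Applying (5) to the last window proves (4). $\square$

### 2.2 A sharp threshold for correct selection

**Assumption 2** There are a deterministic policy $a^*$ and numbers $\Delta\in(0,1]$ and $\tau\ge1$ such that $Q^*(s,a^*(s))-Q^*(s,a)\ge\Delta$ for all $a\ne a^*(s)$. Under $a^*$, some state is reached from every state in expected time at most $\tau$.

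From now on, $C$ may also depend polynomially on $\tau$. The selection at time $T$ is *correct* if $a^*(s)$ is the unique maximizer of $Q_T(s,\cdot)$ at every state, and PCS is the probability of this event. Shi et al. (2025) average over states instead. The two error probabilities differ by at most a factor $S$.

For a reward vector $c$, let $v_c$ be the discounted value of $a^*$ under $c$, and define the vector of gaps $G^\gamma c=v_c-c-\gamma Pv_c$. Let $d^*\in\Omega$ be the stationary distribution of $a^*$.

**Lemma 4** Under Assumption 2:

(i) $G^\gamma$ is linear, $\|G^\gamma c\|\le6\tau\|c\|$, and $G^\gamma(v-\gamma Pv)=0$ for all $v\in\mathbb R^S$.

(ii) For fixed $a^*$, as $\gamma\to1$, $G^\gamma c$ converges to a vector $Gc=\langle d^*,c\rangle-c-\nabla h$ for some $h\in\mathbb R^S$.

(iii) If (4) holds, there is $e$ with $\|e\|\le6\tau\varepsilon$ such that the selection is correct exactly when
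$$G^\gamma R-\theta\,G^\gamma(1/\lambda)+e>0\quad\text{at all pairs with }a\ne a^*(s).\tag{6}$$

*Proof.* On the pairs chosen by $a^*$, we have $|\nabla v_c|=|(1-\gamma)Pv_c-c|\le2\|c\|$. Optional stopping gives $\mathrm{sp}(v_c)\le4\tau\|c\|$, and hence $\|G^\gamma c\|\le2\|c\|+\mathrm{sp}(v_c)\le6\tau\|c\|$. The reward $v-\gamma Pv$ has value $v$. This proves (i).

For (ii), write $G^\gamma c=(1-\gamma)Pv_c-c-\nabla v_c$. By the span bound, every limit point has the form $\bar c-c-\nabla h$ with $\bar c$ constant, and it vanishes on the pairs chosen by $a^*$. This Poisson equation forces $\bar c=\langle d^*,c\rangle$ and determines $h$ up to a constant.

For (iii), $Q_T$ is exactly the optimal table for some reward $c$ within $\varepsilon$ of $R-\theta/\lambda$. By the Bellman equation, $a^*$ is its unique greedy policy exactly when $G^\gamma c>0$ at all other pairs. $\square$

Define the largest penalty that $a^*$ tolerates, and the time needed to reach it, by
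$$\theta^*=\sup\{\theta\ge0:\ GR-\theta\,G(1/\lambda)\ge0\},\qquad\omega^*=\int_0^{\max\{J(\theta^*),0\}}\frac{dy}{\Theta(y)},$$
with $J(\infty)=-\infty$.

**Theorem 2** Suppose Assumption 1 holds, and Assumption 2 holds with the same $a^*,\Delta,\tau$ for all $\gamma$ near one. Use polynomial step sizes and a stationary policy with allocation $\lambda>0$. Let $\gamma\to1$ and $T\to\infty$ with $(1-\gamma)u_T\to\omega\in[0,\infty)$. Then $\omega^*$ is finite, and
$$\mathrm{PCS}\to0\ \text{ if }\omega<\omega^*,\qquad\mathrm{PCS}\to1\ \text{ if }\omega>\omega^*.$$

*Proof.* Fix $\varepsilon\in(0,1)$. The series in Lemma 2 converges. By Theorem 1, there is almost surely a time $t_1$ such that $[t_1,\infty)$ is $(\lambda,1/K)$-regular and (4) holds at every $t\ge t_1$, for every $\gamma$, with some $\theta_t$.

Let $1-\gamma\le\varepsilon$, and put $\ell_t=(1-\gamma)Q_t(x)$ for a fixed pair $x$. By (4),
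$$R-\theta_t/\lambda=\ell_t-\nabla V_{Q_t}-(V_{Q_t}-Q_t)+O(C\varepsilon).$$
Take the inner product with $d\in\Omega$. The term $V_{Q_t}-Q_t$ is nonnegative, and it contributes zero when $d$ is a stationary distribution of a greedy policy. Hence $J(\theta_t)=\ell_t+O(C\varepsilon)$, and so $\theta_t=\Theta(\ell_t)+O(C\varepsilon)$.

Also $\bar f(Q_t)=\theta_t\mathbf 1+O(\varepsilon)$. Lemma 3(i) with $Y=Q$ now gives, for $t_1\le j\le T$ and $\gamma$ near one,
$$\ell_j=\ell_{t_1}+(1-\gamma)\sum_{t_1\le t<j}\alpha_t\Theta(\ell_t)+O\big(C(\omega+1)\varepsilon\big).$$
This is a perturbed Euler scheme with vanishing steps, and $\ell_{t_1}\to0$. Let $y$ solve $\dot y=\Theta(y)$ with $y(0)=0$. Gronwall's inequality gives
$$\limsup|\theta_T-\Theta(y(\omega))|\le C(\omega+1)e^\omega\varepsilon.$$

Since $GR\ge\Delta$ at the suboptimal pairs, we have $\theta^*>0$, and so $\omega^*$ is finite. Also $R\ne0$, which gives $J(0)>0$. Thus $\Theta(y(\omega))$ is positive and strictly decreasing in $\omega$. It exceeds $\theta^*$ when $\omega<\omega^*$ and is below $\theta^*$ when $\omega>\omega^*$.

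In the first case, $GR-\Theta(y(\omega))G(1/\lambda)$ has a negative entry at a suboptimal pair. In the second, it is positive at all such pairs. For small $\varepsilon$, criterion (6) therefore eventually fails in the first case and eventually holds in the second, almost surely. $\square$

## 3 EXPLORATION POLICIES

Theorem 2 suggests looking for an allocation whose penalty does not change the ranking of actions. Define the analytic center and its policy by
$$\lambda^\circ=\arg\max_{\lambda\in\Omega}\sum_x\log\lambda(x),\qquad\pi^\circ(a|s)=\frac{\lambda^\circ(s,a)}{\sum_{a'}\lambda^\circ(s,a')}.\tag{7}$$
The objective is strictly concave and $\Omega$ has a positive point, so $\lambda^\circ$ is unique and positive. It depends on neither $R$ nor $\gamma$. For positive $\lambda\in\Omega$, let $\kappa(\lambda)=\max_{d\in\Omega}\langle d,1/\lambda\rangle$. Taking $d=\lambda$ shows that $\kappa(\lambda)\ge N$.

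**Lemma 5** Under Assumption 1, the following are equivalent for positive $\lambda\in\Omega$:

(i) $\lambda=\lambda^\circ$.

(ii) $1/(N\lambda)=1-\nabla\psi$ for some $\psi\in\mathbb R^S$.

(iii) $\kappa(\lambda)=N$.

In (ii) one may take $0\le\psi\le D$. Consequently $\lambda^\circ\ge1/(N(D+1))$.

*Proof.* The Lagrange condition for (7) says that $1/\lambda^\circ$ is a constant plus some $\nabla v$. The inner product with $\lambda^\circ$ shows that the constant is $N$, so (i) implies (ii). The inner product of (ii) with $d\in\Omega$ gives (iii). Condition (iii) says that $\langle d-\lambda,1/\lambda\rangle\le0$ on $\Omega$, which implies (i) by concavity. Finally $\nabla\psi\le1$, so Lemma 1(i) applies. $\square$

For a unichain policy $\sigma$ and $\Delta\in(0,1]$, define the deterministic *test reward*
$$R(s,a)=1-\Delta\,\mathbf 1\{a\ne\sigma(s)\}.\tag{8}$$
Its optimal value is $1/(1-\gamma)$ at every state. It therefore satisfies Assumption 2 with $a^*=\sigma$ and the same $\Delta,\tau$ for every $\gamma$.

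**Corollary 1** Under Assumption 1, let $\lambda\ne\lambda^\circ$ be a positive point of $\Omega$, and put $\iota=1-N/\kappa(\lambda)>0$. There is a unichain policy $\sigma$ such that, for every $\Delta<\iota$, the reward (8) has $\omega^*\ge\log(\iota/\Delta)$.

*Proof.* By (2) with $c=1/\lambda$, some recurrent class of a deterministic policy attains $\kappa=\kappa(\lambda)$. Let $\sigma$ follow that policy on the class and lead to the class from all other states. Then $\langle\lambda,GR\rangle\le\Delta$ and $\langle\lambda,G(1/\lambda)\rangle=\kappa-N$. It follows that $\theta^*\le\Delta/(\kappa-N)$ and
$$J(\theta^*)\ge1-\theta^*\kappa\ge1-\Delta/\iota.$$
Since $\Theta(y)\le1-y$ on $[0,1]$, integration gives the claim. $\square$

By Theorem 2, such a policy needs a budget of order $(1-\gamma)^{-1/(1-\rho)}$ when $\rho<1$. When $\rho=1$, it needs $\exp\{(\omega^*+o(1))/(k(1-\gamma))\}$ samples. A stationary policy without full support never selects correctly on a test reward that favors an omitted action, because that entry stays at zero.

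### 3.1 A characterization of horizon-free exploration

We now allow history-dependent exploration. A rule is *reward-blind* if it chooses actions from the observed states, its past actions, and its own randomization. It may know $P$, but it uses neither the rewards nor $\gamma$. The tables for all discount factors can then be computed from one trajectory.

Such a rule is *horizon-free* if the following holds for every reward distribution on $[0,1]$ and every $\Delta,\tau$. Almost surely, there is a finite time after which the selection is always correct, simultaneously for all $\gamma$ at which Assumption 2 holds with $\Delta,\tau$.

We say that the *frequencies converge to* $\lambda$ if, for every $x$,
$$\sup_I\Big|\sum_{t\in I}\alpha_t\big(\mathbf 1\{x_t=x\}-\lambda(x)\big)\Big|\to0\quad\text{as }t_0\to\infty,$$
where $I$ ranges over the intervals of length at most one in $[t_0,\infty)$.

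**Theorem 3** Under Assumption 1 and polynomial step sizes, consider a reward-blind rule that always gives each action conditional probability at least some fixed $p>0$. The rule is horizon-free if and only if its frequencies converge to $\lambda^\circ$ almost surely. Moreover, $\pi^\circ$ is the only horizon-free stationary policy.

*Proof.* Since $\sum\alpha_t^2<\infty$, the step-weighted martingales formed by the transition noise, the reward noise, and the action randomization converge almost surely. We work on this event.

*Sufficiency.* If the frequencies converge to $\lambda^\circ$, then for every $\eta$ some interval $[t_0,\infty)$ is $(\lambda^\circ,\eta)$-regular. Hence, for every $\varepsilon$, (4) holds for all large $T$ and all $\gamma$. By Lemma 5,
$$1/\lambda^\circ=N+N(\psi-\gamma P\psi)-N(1-\gamma)P\psi.$$
The operator $G^\gamma$ annihilates the first two terms, so $\|\theta\,G^\gamma(1/\lambda^\circ)\|\le6\tau ND\varepsilon$. At suboptimal pairs, $G^\gamma R\ge\Delta$. Thus (6) holds once $6\tau(ND+1)\varepsilon<\Delta$.

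*Necessity.* In this part, $c,c',c''$ are positive constants that depend only on $P$ and $p$. Fix a trajectory on which the horizon-free property holds for all test rewards (8) with rational $\Delta$. At each fixed time the table is continuous in $\gamma$. So for each such reward, $\sigma$ is eventually greedy for recursion (1) with $\gamma=1$. We use these undiscounted tables.

*Step 1: limiting frequencies.* Put $x(u)=x_t$ for $u\in[u_t,u_{t+1})$, and take any times $t_n\to\infty$. Along a subsequence, the functions $\mathbf 1\{x(u_{t_n}+\cdot)=x\}$ converge weakly on bounded intervals to functions $\lambda(u,x)$, $u\in\mathbb R$.

Martingale convergence and telescoping of $v(s_{t+1})-v(s_t)$ show that $\lambda(u)\in\Omega$ for almost every $u$. The bound on action probabilities gives $\lambda(u,s,a)\ge p\sum_{a'}\lambda(u,s,a')$. Communication then implies $\lambda(u,x)\ge c$. It suffices to show that every such limit equals $\lambda^\circ$ almost everywhere.

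*Step 2: limiting tables.* Write $\Lambda(u)=\mathrm{diag}(\lambda(u))$. Over an interval of duration $r$, the solution operator of
$$\dot q=\Lambda(u)(P^\sigma-I)q\tag{9}$$
is a stochastic matrix that dominates $e^{-r}\exp(crP^\sigma)$ entrywise. Its columns indexed by recurrent pairs of $\sigma$ are therefore positive. For $r=1$ they are at least $c'$, so the operator contracts the span by the factor $1-c'$.

Once $\sigma$ is greedy, (1) is an affine recursion whose linear parts are stochastic matrices. By the Arzelà-Ascoli theorem and weak convergence of the coefficients, every limit point of their products over unit clock intervals is a solution operator as above. These products eventually contract the span by $1-c'/2$, while the rewards add at most 2. Thus $\limsup\mathrm{sp}(Q_t)\le4/c'$, regardless of $\Delta$.

Subtract $\min Q_{t_n}$ from the tables, take a locally uniform limit along a further subsequence, and then take a limit point as $\Delta\to0$. For every unichain $\sigma$, this gives a solution $W^\sigma$ on $\mathbb R$ of
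$$\dot W=\Lambda(u)(1+PV_W-W).\tag{10}$$
It has bounded span, and $\sigma$ is greedy for it at all times.

*Step 3: all actions are tied.* For unichain $\sigma$ and $\sigma'$, the difference $Y=W^{\sigma'}-W^\sigma$ satisfies
$$\dot Y=\Lambda(u)(P^\sigma-I)Y+\Lambda(u)Pg,\qquad g(s)=V_{W^{\sigma'}}(s)-W^{\sigma'}(s,\sigma(s))\ge0.\tag{11}$$
So $\min Y$ is nondecreasing and, by symmetry, $\max Y$ is nonincreasing. Their difference is bounded, so both converge as $u\to-\infty$. Shift time toward $-\infty$ and extract another limit of $\lambda$ and of all the $W^\sigma$, again after subtracting constants. In this shifted system, $\min Y$ and $\max Y$ are constant in time.

In the shifted system, apply variation of constants to $Y-\min Y$ and evaluate at a minimizing pair. All terms are nonnegative, and their sum is zero. By the positivity in Step 2, $Pg$ vanishes at the recurrent pairs of $\sigma$. Hence $g$ vanishes at its recurrent states.

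Every pair $(s,a)$ is recurrent for some unichain $\sigma$, namely one that takes $a$ at $s$ and leads to $s$ from elsewhere. Therefore all actions are greedy for each $W^{\sigma'}$ in the shifted system, and $g\equiv0$. Then $Y$ solves (9) on $\mathbb R$ with bounded span, so contraction forces its span to be zero.

In the original system, $\mathrm{sp}(Y)$ is thus nonincreasing with limit zero at $-\infty$, so it vanishes. All the $W^\sigma$ then have the same greedy actions, which must be all actions. We obtain a solution of (10) of the form $W(u,s,a)=w(u,s)$. With $z=1+\nabla w$, which is bounded, it satisfies
$$\dot w(u,s)=\lambda(u,x)z(u,x)\quad\text{for every }x=(s,a)\text{ and almost every }u.\tag{12}$$

*Step 4: ties force the center.* Let $\nu=\lambda^\circ z$, so that $\sum_x\nu(x)=1$. For $x'=(s',a')$, let
$$\tilde P(x',x)=\lambda^\circ(x)P_x(s')\pi^\circ(a'|s')/\lambda^\circ(x').$$
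This is the irreducible time reversal of the chain under $\pi^\circ$. Use $\dot z=\nabla\dot w$, and average (12) at the next state over $\pi^\circ$. This gives
$$\dot\nu(x)=\sum_{x'}\nu(x')\lambda(u,x')\tilde P(x',x)-\nu(x)\lambda(u,x).$$
It is the forward equation of a chain whose unit-time transition probabilities are all at least some $c''>0$. The bounded solution $\nu$ has total mass one, so it is the limit of probability solutions started in the distant past. Hence $\nu\ge c''$. It follows that $z$ and $\dot w$ are bounded above and away from zero.

Consider the bounded function $\Phi(u)=\sum_x\log\nu(u,x)$. By (12) and the identity $\langle\lambda(u),\nabla\log\dot w\rangle=0$,
$$\dot\Phi=\sum_{x,s'}\lambda(u,x)P_x(s')\left[\frac{\dot w(s')}{\dot w(s)}-1-\log\frac{\dot w(s')}{\dot w(s)}\right]\ge0.\tag{13}$$
There are times tending to $-\infty$ at which (12) and (13) hold and $\dot\Phi\to0$. Along them $\mathrm{sp}(\dot w)\to0$, by communication. At any limit point of $(\lambda,z)$, the product $\lambda z$ is therefore constant. It equals $1/N$ because $\langle\lambda,z\rangle=1$. Lemma 5 then gives $\lambda=\lambda^\circ$ and $\nu=1/N$ at that limit point.

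By Jensen's inequality, $\nu=1/N$ gives the largest possible value of $\Phi$. As $\Phi$ is nondecreasing, it must be constant. Now (13) shows that $\dot w$ is constant across states for almost every $u$. By (12) and Lemma 5, $\lambda(u)=\lambda^\circ$ almost everywhere.

The last assertion follows from Lemma 2 and the remark above on policies without full support. $\square$

### 3.2 Learning the central exploration policy

When $P$ is unknown, we spend the first unit of the clock estimating it. For coverage we use UCRL2 (Jaksch et al. 2010, Theorem 2), which does not need to know $D$. With confidence parameter $\delta'$ and rewards in $[0,1]$, its regret against the optimal average reward after $n>1$ steps is at most $34DS\sqrt{An\log(n/\delta')}$ with probability at least $1-\delta'$, from any initial state.

**Algorithm 1** Central Exploration Policy

*Input:* budget $T$, constant step size $\alpha$, and confidence level $\delta$. The table is updated by (1), with the true rewards, at every step.

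1. For each pair $x$ in turn, choose actions for $n=\lfloor1/(N\alpha)\rfloor$ steps by a new run of UCRL2. Give it the artificial reward $\mathbf 1\{x_t=x\}$ and confidence parameter $\delta/(3N)$.
2. Form the empirical kernel $\hat P$. Solve (7) for $\hat P$ to obtain $\hat\lambda$ and $\hat\pi$. If $\hat P$ is undefined or not communicating, let $\hat\pi$ be uniform.
3. Follow $\hat\pi$ until time $T$, and return the greedy policy of $Q_T$.

**Theorem 4** Under Assumption 1, fix $\Delta\in(0,1]$, $\tau\ge1$ and $\delta\in(0,1)$. There is $C_*$, bounded by a universal polynomial in $N$, $D$ and $\tau$, such that the following holds whenever
$$\frac{C_*}{\Delta T}\le\alpha\le\frac{\Delta^2}{C_*\log(T/\delta)},\qquad T\ge3.$$
With probability at least $1-\delta$, Algorithm 1 selects correctly, simultaneously for every $\gamma\in(0,1)$ at which Assumption 2 holds with $\Delta,\tau$. In particular, a suitable step size exists once $T\ge C_*^2\Delta^{-3}\log(T/\delta)$.

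*Proof.* Let $t_0=Nn$, so that $0\le Q_{t_0}\le1$. In this proof, the constants $C$ are polynomial in $N$, $D$ and $\tau$.

*Step 1: the learned allocation is nearly central.* Each artificial reward has optimal average at least $1/(D+1)$. For large $C_*$, the regret bound shows that every pair is visited at least $n/(4D)$ times, except with probability $\delta/3$. Hoeffding's inequality, with a union bound over sample sizes, then gives
$$\max_x\|\hat P_x-P_x\|_1\le\xi:=C\sqrt{\alpha\log(T/\delta)},$$
except with a further probability $\delta/3$.

Write $\hat\nabla v=\hat Pv-v$. Then $\|\hat\nabla v-\nabla v\|\le\xi\,\mathrm{sp}(v)$. Since $\xi D\le1/2$, Lemma 1(i) holds for $\hat P$ with $2D$ in place of $D$. Applying it to minus the indicator of a closed set shows that $\hat P$ is communicating. The proofs of Lemmas 1(iii) and 5 use $D$ only through Lemma 1(i), so they also apply to $\hat P$. In particular, $1/(N\hat\lambda)=1-\hat\nabla\psi$ with $0\le\psi\le2D$, and $\hat\lambda\ge1/(N(2D+1))$.

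Let $\lambda$ be the true allocation of $\hat\pi$. For $\phi:\mathscr S\to[0,1]$, let $h$ solve the Poisson equation under $\hat P$ and $\hat\pi$. Then
$$|\langle\lambda-\hat\lambda,\phi\rangle|=|\langle\lambda,\hat\nabla h-\nabla h\rangle|\le C\xi.$$
The two allocations share the policy $\hat\pi$, so $\|\lambda-\hat\lambda\|\le C\xi$. Together with Lemma 2, this gives some $\eta\le C\xi$ such that, with probability at least $1-\delta$,
$$\lambda_{\min}\ge1/C,\qquad\|1/(N\lambda)-1+\nabla\psi\|\le\eta,\qquad[t_0,T)\text{ is }(\lambda,\eta)\text{-regular}.\tag{14}$$
Note that $\eta\le C\Delta/\sqrt{C_*}$. The rest of the proof is deterministic and applies to each admissible $\gamma$.

*Step 2: progress within a window.* Let $g=V_{Q^*}-Q^*$, and define
$$U(Z)=Z+\alpha\Lambda(PV_{Z-g}-Z).$$
This map is monotone, commutes with adding constants, and fixes zero. It is therefore nonexpansive in both norm and span. If $\mathrm{sp}(Z)\le\Delta$, its iterates from $Z$ agree with those of the linear map $I+\alpha\Lambda(P^{a^*}-I)$.

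Optional stopping gives $\mathrm{sp}(Z)\le2(\tau+1)\|P^{a^*}Z-Z\|$ for every $Z$. Apply (3) to $F=I+\Lambda(P^{a^*}-I)$, which fixes the constants. It follows that the linear iteration halves the span over any window of length at least $L=(4(\tau+1)/\lambda_{\min})^2$.

For a general $Z$ with span $b>0$, compare its iterates under $U$ with those of $\min\{1,\Delta/b\}Z$. By nonexpansiveness, the span after such a window is at most
$$b-\tfrac12\min\{b,\Delta\}.\tag{15}$$

*Step 3: removing the slow component.* Put $\beta=1-\gamma$ and $v=1+\beta\psi$. Then $v-\gamma Pv=\beta(1-\nabla\psi+\beta P\psi)$. As $v$ depends only on the state, (14) gives, for all $Q$ and all $m\ge0$,
$$\big\|\bar f(Q-mv)-\bar f(Q)-(m\beta/N)v\big\|\le m\beta(\eta+C\beta).\tag{16}$$
Define
$$m_t=(1-\alpha\beta/N)^{t-t_0}\min Q^*,\qquad E_t=Q_t-Q^*+m_tv.$$
Lemma 1(ii) gives $\mathrm{sp}(Q^*)\le D+2$. Hence $\|E_{t_0}\|\le C$, and $\beta\|E_t\|\le C$ for all $t\ge t_0$. The term $m_tv$ does not affect the ranking of actions, so it suffices to prove that $\mathrm{sp}(E_T)<\Delta$.

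Partition $[t_0,T)$ into windows with lengths in $[L,3L]$, numbered $l=0,1,\dots$. For window $l$, say $[i,j)$, put $b_l=\mathrm{sp}(E_i)$ and $c_l=\beta\|E_i\|$. Set $Z_i=E_i$ and $Z_{t+1}=Z_t+\alpha\bar f(Q^*+Z_t)$. Contraction gives $\|Z_t\|\le\|E_i\|$ and $\|Z_j\|\le e^{-2\beta}\|E_i\|$. Each step differs from a step of $U$ by at most $\alpha c_l$. Thus $Z_t$ stays within $Cc_l$ of the iterates of $U$ started from $E_i$.

On this window, $\beta m_t\le e^{-\beta l}$. By (16), Lemma 3 applies to $Y_t=Q^*+Z_t-m_tv$ with $B=C(1+b_l)$. It gives
$$\|E_j-Z_j\|\le\varepsilon_l:=C\big(\beta e^{-\beta l}+\eta(1+b_l)\big).$$
Combining these estimates with (15),
$$c_{l+1}\le e^{-2\beta}c_l+\beta\varepsilon_l,\qquad b_{l+1}\le b_l-\tfrac12\min\{b_l,\Delta\}+Cc_l+2\varepsilon_l.$$

*Step 4: solving the recursions.* Suppose $b_0,\dots,b_l\le\bar b$. Since $c_0\le C\beta$, summing the first recursion gives $c_l\le C(\beta e^{-\beta l}+\eta(1+\bar b))$. Therefore
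$$b_{l+1}\le b_l-\tfrac12\min\{b_l,\Delta\}+C_1\beta e^{-\beta l}+C_1\eta(1+\bar b),\tag{17}$$
where the polynomial constant $C_1$ does not depend on $\bar b$.

Choose $\bar b=b_0+1+2C_1$, and take $C_*$ large enough that the last term of (17) is at most $\Delta/8$. Then $b_{l+1}\le\max\{b_l,\Delta\}+C_1\beta e^{-\beta l}$. Because $\sum_l\beta e^{-\beta l}\le2$, induction gives $b_l\le\bar b$ for all $l$.

Finally, $\beta e^{-\beta l}\le1/l$ for every $\beta$. For $l\ge8C_1/\Delta$, (17) thus yields
$$b_{l+1}\le\max\{b_l-\Delta/4,\ 3\Delta/4\}.$$
The span is at most $3\Delta/4$ at the end of every window after the first $C/\Delta$. The condition $\alpha T\ge C_*/\Delta$ provides more windows than this, so $\mathrm{sp}(E_T)<\Delta$. $\square$

Theorem 4 separates selection from estimation. For a test reward, $Q_T\le\alpha T$ while the optimal value is $1/(1-\gamma)$. At a fixed budget that guarantees correct selection, the value error therefore tends to infinity as $\gamma\to1$.

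## 4 SYNTHETIC EXAMPLES

### 4.1 A Two-State Problem

In state 1, the agent can stay or move to state 2. Both actions in state 2 return to state 1. Listing the pairs in this order, uniform exploration and the center have allocations
$$\lambda=\big(\tfrac13,\tfrac13,\tfrac16,\tfrac16\big),\qquad\lambda^\circ=\big(\tfrac14,\tfrac38,\tfrac3{16},\tfrac3{16}\big).$$
In both, the ratio of the largest to the smallest frequency is 2, which is the least feasible value. Take the test reward (8) for a policy that moves, with $\Delta<1/3$. The temporal difference noise at $Q^*$ is zero, so the asymptotic variance vanishes under both allocations. Neither the variance nor the frequency ratio can distinguish them.

Under uniform exploration,
$$J(\theta)=\max\{1-\Delta-3\theta,\ 1-\tfrac92\theta\},\qquad\theta^*=\frac{2\Delta}3,\qquad\omega^*=3\log\frac{1-\Delta}{2\Delta}.$$
For $\rho=2/3$, the required budget therefore grows as $(1-\gamma)^{-3}$. Changing the probability of staying from $1/2$ to $2/5$ gives $\lambda^\circ$, and the budget becomes bounded in $\gamma$.

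### 4.2 River Swim Problem

Any pair can be visited with long-run frequency at least $1/(D+1)$. Hence the quantity in Corollary 1 satisfies $\iota\ge1-N(D+1)\lambda_{\min}$. For the River Swim transitions used by Shi et al. (2025), $D=O(S)$, while uniform exploration makes $\lambda_{\min}$ exponentially small in $S$. For large $S$, uniform exploration therefore has $\omega^*>0$ on a test reward with gap as large as $1/2$. The center visits every pair with frequency at least of order $S^{-2}$ and is horizon-free.

## 5 CONCLUSION

For Q-learning with a common step size, the exploration policy acts at long horizons as a penalty on the reward. On communicating MDPs, the analytic center is the only feasible allocation for which this penalty is harmless for all rewards. Under polynomial step sizes, convergence to the center is necessary and sufficient for horizon-free selection among reward-blind rules with action probabilities bounded below. With a suitable constant step size, the center can be learned within a polynomial budget.

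Several questions remain. The characterization does not cover rules that use rewards, such as $\varepsilon$-greedy exploration. The step size in Theorem 4 requires bounds on $\Delta$, $D$ and $\tau$. We have not optimized the polynomial factor in that theorem, and we do not claim that its exponent 3 is the best possible.
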